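# The Memory Cost of Adversary Resilience in Learned Bloom Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** One secret key suffices to secure a classical Bloom filter against adaptive adversaries. We show that this fails for filters that save memory by exploiting the structure of their data, and we determine the worst-case cost. We consider static filters with no false negatives, input sets from a known family, and a fixed false positive rate $\varepsilon=2^{-b}$. Secret randomness is not counted as memory.

In the worst case over families, security against $t$ queries multiplies memory by $(1+o(1))(\log t)/b$, whether the adversary chooses the queries or only observes random ones. For bet-or-pass security with expected profit at most $\eta\le 1/(8t+8)$, the factor is $(1+o(1))\min\{t,\log(t/\eta)/b\}$. The lower bounds come from efficient black-box attacks. They hold even for stateful filters that use arbitrary cryptography and a free pretrained model.

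For a class of relational data over large domains, we also find the optimal memory under each notion, up to lower-order terms. There, partial adaptivity, full adaptivity and bet-or-pass security have different costs.

## 1 Introduction

A Bloom filter stores a set $S$ of $n$ keys approximately. It accepts every key, and it accepts any given non-key with probability at most $\varepsilon$. A filter that must handle every $n$-subset of a large domain needs about $n\log(1/\varepsilon)$ bits [5]. Learned Bloom filters (LBFs) [8, 11] aim to use less by fitting a model to the data.

An adversary who sees the filter's answers can use them to look for new false positives. For classical Bloom filters (CBFs) the defense is nearly free. Naor and Yogev [14] apply a pseudorandom permutation to the input, which turns an $m$-bit filter into a secure one with $m+\lambda$ bits, where $\lambda$ is the security parameter. A permutation, however, erases the structure that a model would use.

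Almashaqbeh, Bishop and Tirmazi [1] defined fully adaptive, partially adaptive and bet-or-pass security for LBFs and gave two constructions, PRP-LBF and Cuckoo-LBF. Both place every key in a secure backup CBF, and so both spend about $\log(1/\varepsilon)$ bits or more per key. This is unavoidable if the adversary may pick any set $S$. Learning presupposes, though, that $S$ is not arbitrary.

We therefore let the adversary pick $S$ from a family of structured sets. If $m\ll n$ bits suffice for the family in the absence of an adversary, how many bits does each security notion of [1] require?

### 1.1 Contributions

Throughout, $\varepsilon=2^{-b}$ is fixed. Filters are static and have no false negatives, and memory is measured in the worst case. Unless stated otherwise, secret randomness is free.

**The worst-case price of security.** We find the smallest factor $\kappa$ such that every family with an $m$-bit non-adaptive filter has a secure filter with $\kappa m$ bits (Theorem 8).

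- Against $t$ queries, $\kappa=(1+o(1))(\log t)/b$, whatever fraction of the queries the adversary chooses.
- For bet-or-pass security with profit at most $\eta\le1/(8t+8)$, $\kappa=(1+o(1))\min\{t,\log(t/\eta)/b\}$.

The upper bounds use little more than repetition. Our main contribution is that no other method does better in the worst case.

In particular, the Naor–Yogev theorem has no analogue for structured data. We give an explicit family that needs only $O(n/\log\lambda)$ bits non-adaptively, randomness included, but $(1-o(1))\,n\log(1/\varepsilon)$ bits against polynomial-time adversaries (Corollary 1).

**Tight bounds for relational data.** In a *tuple source*, keys are tuples built from $N$ identifiers, and each identifier completes $g$ keys. Without an adversary, $b$ bits per identifier suffice, whereas fingerprinting every key takes $gb$. When identifiers come from a large enough range and $N\ge\log(2t+2)$, the optimal secure filter uses $c\pm O(\log(c+2))$ bits per identifier, with $c$ as follows (Theorem 7).

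| Adversary | $c$ |
|---|---|
| Partially adaptive, chooses $a$ of $t$ queries | $\min\{gb,\ \log(a+1)\}$ |
| Fully adaptive, $t$ queries | $\min\{gb,\ \log(t+1)\}$ |
| Bet-or-pass, profit at most $\eta\le 1/(8t+8)$ | $\min\{gb,\ (t+1)b,\ b+\log\frac{t+1}{\eta}\}$ |

Thus fingerprinting every key, as in [1], is essentially optimal when $gb$ attains the minimum, and otherwise the table says how much can be saved. The separations in [1] exhibit a filter that meets one notion and fails another. Ours show that *no* filter of comparable size meets the stronger notion.

**A threshold for observed queries.** The first row of the table does not depend on $t$. We achieve this by adding false positives on purpose. For keys with a single identifier, we locate the domain size at which this stops working. It is at the coupon-collector scale of $t/\log t$ identifier values (Corollary 2).

### 1.2 Related Work

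**Security of classical Bloom filters.** Naor and Yogev [14] introduced the always-bet game. Their attacks on arbitrary filters, including stateful ones, are efficient when one-way functions do not exist. Ours are efficient unconditionally. Naor and Oved [12] introduced bet-or-pass security and achieved it with $O(n\log(1/\varepsilon)+\lambda)$ bits, so for CBFs the two notions cost the same up to a constant factor. Further relations between notions appear in [10, 16]. Bender et al. [2] prove a memory lower bound for adversaries who may repeat a false positive, which does not count as a win here.

**Learned and structured filters.** The lower bounds of Bercea et al. [3] and of Guo and Li [6] concern non-adaptive queries. Reviriego et al. [15] attack particular LBFs by mutating known positives, and Kaufman et al. [7] use related queries to extract keys from prefix-based range filters. Our attacks borrow the idea of mutation and make it work against every filter.

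The closest lower bounds we know are those of Naor and Pekel [13] for adjacency sketches. Their Claim 1.12 is a black-box attack whose query count is polynomial in the number of labels, which forces labels of $\Omega(\log t)$ bits. It relies on each answer being a function of two short labels. We assume nothing about the representation and obtain the leading constant. To our knowledge, no matching bounds were known for adaptively secure filters on structured data.

**Borrowed techniques.** Reducing the error until a union bound covers all queries is folklore, and a version appears in [4]. Adding random acceptances appears in [14, Section 3.1] as an obstacle to attacks, and in [16] as a privacy mechanism. Lemma 1 extends the counting argument of [5]. Betting at a random position follows the next-bit argument [17], and the proof of Theorem 4 is an elimination argument in the spirit of [9].

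### 1.3 Future Directions

**Other data.** Our lower bounds concern tuple sources. They determine the worst case, but they do not say that every dataset is this expensive. A formula for arbitrary families remains open.

**False negatives.** All our attacks rely on perfect completeness. We do not know how the bounds change if a constant fraction of keys may be rejected.

## 2 Preliminaries

**Notation.** Logarithms are base 2 and $[n]=\{1,\dots,n\}$. We take $\varepsilon=2^{-b}$ for an integer $b\ge1$, and $t\ge1$. A *family* $\mathcal S$ is a collection of $n$-subsets of a finite domain $\mathfrak D$.

**Filter modeling.** We do not separate the learned component from the classical one, so that the lower bounds cover every architecture.

**Definition 1.** An $m$-bit *filter* for $\mathcal S$ consists of a random *setup* $R$ that is independent of the input, and two algorithms.

1. The randomized construction algorithm $\mathbf B_1(R,S)$ outputs $M\in\{0,1\}^m$.
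2. The query algorithm $\mathbf B_2$ starts from $(R,M)$ and accepts or rejects each query in turn.

We require *completeness*: if $M$ is a possible output on $(R,S)$ with $S\in\mathcal S$, then $\mathbf B_2$ accepts every element of $S$ with probability 1, after any sequence of queries.

The filter is *steady* if its answer to $x$ is a function of $(R,M,x)$. An *unsteady* filter may toss coins and keep any amount of state between queries. A steady filter is *sound* if, for all $S\in\mathcal S$ and $x\notin S$, it accepts $x$ with probability at most $\varepsilon$.

A model trained on $S$ is part of $M$. Secret keys, random functions and pretrained models are part of $R$ and are free.

## 3 Definitions and Adversarial Models

### 3.1 Security Games

We use the games of [1] with the adversary's choice of set restricted to $\mathcal S$. Let $0\le a\le t$ be an integer.

`Game`$(\mathcal A,a,t)$:

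1. $\mathcal A$ picks $S\in\mathcal S$.
2. The challenger samples $R$ and computes $M\leftarrow\mathbf B_1(R,S)$.
3. $\mathbf B_2$ answers at most $t$ queries. $\mathcal A$ chooses at most $a$ of them, and the others are uniform in $\mathfrak D$. $\mathcal A$ sees all queries and answers, and decides their order and when to stop.
4. $\mathcal A$ names a guess $x^*$, which $\mathbf B_2$ handles as one more query. $\mathcal A$ wins if $x^*$ is a non-key, was not queried before, and is accepted.

In the *bet-or-pass* version, $a=t$ and $\mathcal A$ may pass instead of guessing. Its profit is $0$ if it passes, $1/\varepsilon$ if it wins, and $-1/(1-\varepsilon)$ otherwise.

**Definition 2.** A filter is *$(a,t)$-secure* if no adversary wins with probability above $\varepsilon$. For $0\le\eta\le1$, it is *$(t,\eta)$-BP-secure* if no adversary has expected profit above $\eta$.

The case $a=t$ corresponds to `LABGame` and `LFAGame` of [1]. The case $a=\alpha t$ corresponds to `LPAGame`, and the bet-or-pass version to `LBPGame`.

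Unlike `LPAGame`, we allow early stopping, since otherwise an unsteady filter could recognize the guess by counting queries. For steady filters, this changes the best winning probability by at most $t/|\mathfrak D|$.

The games of [1] also differ in what the adversary sees. Each of our results takes the harder case.

- **Lower bounds** hold for unsteady filters. The adversary sees only queries and answers, and runs in time polynomial in $t$ and the length of $S$.
- **Upper bounds** use steady filters. The adversary is computationally unbounded and sees $M$, but not $R$. It may also run the construction on other sets with fresh setups, which it can simulate by itself.

### 3.2 Tuple Sources

Database keys are often tuples of identifiers, and one identifier occurs in many keys. The following families model this.

**Definition 3.** A *tuple source* has parameters $N,g\ge1$ and $U\ge2$, and public sets $e_{ij}$ with $i\in e_{ij}\subseteq[i]$, for $i\in[N]$ and $j\in[g]$. Its domain and sets are
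$$\mathfrak D=\{(i,j,w): w\in[U]^{e_{ij}}\},\qquad S_z=\{(i,j,z|_{e_{ij}}): i\in[N],\ j\in[g]\}\quad(z\in[U]^N).$$
Thus $n=Ng$. The source is *flat* if every $e_{ij}=\{i\}$.

A flat source describes, for instance, $N$ hosts with names $z_i$, each listed with the same $g$ paths.

A *mutation* of $z$ is a pair $(i,y)$ with $y\in[U]\setminus\{z_i\}$. There are $L=N(U-1)$ mutations. The *group* of $(i,y)$ is the list of $g$ elements obtained from the keys $(i,1,\cdot),\dots,(i,g,\cdot)$ by replacing $z_i$ with $y$. Groups are disjoint from each other and from $S_z$.

An element $(i,j,w)$ *mentions* the pairs $(h,w_h)$ for $h\in e_{ij}$. It is a non-key exactly when it mentions a mutation.

### 3.3 Forced Mutations

Given $(z,R,M)$, call the mutation $(i,y)$ *forced* if $M$ is also a possible output on $(R,S_{z'})$ for some $z'$ that begins with $(z_1,\dots,z_{i-1},y)$. The group of $(i,y)$ then lies in $S_{z'}$. By completeness, the filter always accepts the whole group, whatever state it keeps. The next lemma shows that a small filter has many forced mutations.

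**Lemma 1.** Consider an $m$-bit filter for a tuple source, and let $z$ be uniform.

1. For every $\ell>0$, with probability at least $1-2^{-\ell}$, the fraction of mutations that are forced is at least $2^{-(m+\ell)/N}-1/U$.
2. With probability at least $1-2^m/U^N$, some mutation is forced.

*Proof.* Fix $R$. Let $Z_M$ be the set of $z$ for which $M$ is a possible output, viewed as the leaves of a prefix tree. For $z\in Z_M$, let $d_i$ be the number of children of the node $(z_1,\dots,z_{i-1})$. Exactly $\sum_i(d_i-1)$ mutations are forced.

A uniform walk down the tree reaches $z$ with probability $1/\prod_i d_i$. Hence at most $U^N2^{-m-\ell}$ elements of $Z_M$ have $\prod_i d_i\le U^N2^{-m-\ell}$. Summing over $M$, at most a $2^{-\ell}$ fraction of all $z$ satisfy this inequality for some possible output $M$.

For every other $z$, the AM–GM inequality gives $\frac1N\sum_i d_i\ge U\,2^{-(m+\ell)/N}$. Since $L\le NU$, part 1 follows.

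If no mutation is forced, then $Z_M=\{z\}$. This can happen for at most $2^m$ vectors $z$, which gives part 2. ∎

## 4 Our Constructions

The first two constructions use a *decoy set* $Q$. It is part of $R$ and contains each element of $\mathfrak D$ independently with probability $q$.

**Construction 1: Repeat$(k,q)$.** Start from a sound $m$-bit filter for any family. Build $k$ independent copies, and store their representations under a one-time pad taken from $R$. Accept $x$ if all copies accept it or if $x\in Q$. This uses $km$ bits.

**Construction 2: Match$(r,q)$.** For a tuple source, let $R$ contain a random function $f:[N]\times[U]\to\{0,1\}^r$. Store $M_i=f(i,z_i)$ for each $i$, using $Nr$ bits. A pair $(i,y)$ *matches* if $f(i,y)=M_i$. Accept $x$ if every pair it mentions matches or if $x\in Q$.

Given $z$ and $M$, mutations match independently with probability $2^{-r}$. In particular, Match$(b,0)$ is sound. In the terms of [1], the match test is a learning model with no false negatives, so it needs no backup filter.

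**Construction 3: PerKey.** For a tuple source, store for each $(i,j)$ the value of a random $b$-bit function on the key $(i,j,\cdot)$. Accept $(i,j,w)$ if its value equals the stored one.

This uses $nb$ bits. Given $S$ and $M$, non-keys are accepted independently with probability $\varepsilon$. So PerKey is $(a,t)$-secure and $(t,0)$-BP-secure for all $a$ and $t$.

**Removing the free randomness.** The pad, the decoy set and the random functions can be derived from a pseudorandom function with a fresh $\lambda$-bit secret key. For constant $\varepsilon$ and polynomial-time filters and adversaries, this adds $\lambda$ bits and changes winning probabilities and profits negligibly.

## 5 Security and Memory Analysis

For each adversary we first prove an upper bound and then a lower bound. Section 5.4 combines them.

### 5.1 Fully Adaptive Adversary

**Theorem 1.** No adversary making $t$ queries wins against Repeat$(k,0)$ with probability above $(t+1)\varepsilon^k$. In particular, it is $(t,t)$-secure for $k=1+\lceil\log(t+1)/b\rceil$.

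*Proof.* Fix $S$, the adversary's coins and the padded representation, which is independent of the copies. Consider the run in which every query is answered correctly. Its queries and guess are at most $t+1$ fixed elements. Each is a false positive with probability at most $\varepsilon^k$. If none is, the real run equals this run and the adversary loses. ∎

For the lower bound, the adversary must exploit forced mutations without being able to recognize them. It runs a knockout tournament among random mutations. Forced mutations are never knocked out, so the survival rates of the rounds cannot all be small. We state the result for any number $a$ of chosen queries.

**Theorem 2.** Let $a\ge1$ and consider a tuple source with $U\ge a+2$. Put $c=\min\{gb,\log(a+1)\}$ and $k=\lceil c/b\rceil$. Every $(a,t)$-secure filter, steady or not, has
$$m\ \ge\ N\Big(\min\{gb,\ \log(a+1)-2\log k\}-3\Big)-\log(2k).$$

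*Proof.* We have $1\le k\le\min\{g,a+1\}$. Let $T=\lfloor(a+1)/k\rfloor$, so that $(a+1)/(2k)\le T\le L$.

*The attack.* The adversary submits $S_z$ for a uniform $z$ and draws $T$ distinct mutations uniformly. Consider a tournament with $k$ rounds. In round $j$, the $j$-th element of the group of each remaining mutation is queried, and the mutation drops out if that element is rejected. Let $\nu_j$ be the number remaining after round $j$, with $\nu_0=T$. The tournament queries at most $kT\le a+1$ distinct non-keys.

The adversary picks $J\in[k]$ uniformly and plays the first $J-1$ rounds. It gives up if $\nu_{J-1}=0$. Otherwise it picks $I\in[\nu_{J-1}]$ uniformly, makes the first $I-1$ queries of round $J$, and names the $I$-th as its guess. It makes at most $a$ queries.

*The winning probability.* Condition on $(z,R,M)$, and suppose a fraction $\pi>0$ of mutations are forced. Let $K$ be the number of forced mutations drawn, so $\nu_k\ge K$. The filter treats the guess as a query, so the attack is distributed as a prefix of the complete tournament. With the convention $0/0=0$, it wins with probability
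$$\mathbb E\Big[\frac1k\sum_{j=1}^k\frac{\nu_j}{\nu_{j-1}}\Big]\ \ge\ \mathbb E\big[(\nu_k/T)^{1/k}\big]\ \ge\ \mathbb E\big[(K/T)^{1/k}\big].$$
The first step is AM–GM applied to each run separately, which is why state does not help the filter.

The variable $K$ is hypergeometric with mean $\mu=\pi T$, and $\mathbb E[K^2]\le\mu+\mu^2$. Define $K^*$ by $\Pr[K^*=s]=s\Pr[K=s]/\mu$. Then $\mathbb E[K^*]\le1+\mu$. Since $x^{1/k-1}$ is convex and non-increasing,
$$\mathbb E[K^{1/k}]=\mu\,\mathbb E\big[(K^*)^{1/k-1}\big]\ge\mu(1+\mu)^{1/k-1}.$$
So the adversary wins with probability at least
$$\varphi(\pi)=\pi^{1/k}\Big(1+\frac1{\pi T}\Big)^{-(k-1)/k},$$
which is increasing in $\pi$.

*The memory bound.* Put $\ell=\log(2k)$ and $p=2^{-(m+\ell)/N}-1/U$. Suppose $p\ge k/T$. Lemma 1 and security give $(1-\frac1{2k})\varphi(p)\le\varepsilon$. Raising this to the power $k$ and using $(1-\frac1{2k})^k\ge\frac12$ yields
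$$p\le2\,(1+1/k)^{k-1}\varepsilon^k\le 2e\,\varepsilon^k<6\varepsilon^k.$$
Hence in all cases $p\le\max\{6\varepsilon^k,\ 2k^2/(a+1)\}$.

Let $\rho=\max\{\varepsilon^g,\ k^2/(a+1)\}$. Then $\varepsilon^k\le2^{-c}\le\rho$ and $1/U\le\rho$. Therefore $2^{-(m+\ell)/N}\le7\rho$, and taking logarithms finishes the proof. ∎

Security can therefore remove essentially all of the savings that structure offers.

**Corollary 1.** Fix $\varepsilon$ and any $\gamma>0$. Take the flat source with $N=\lambda$, $U=2^\lambda$ and $g=\lceil\gamma\log\lambda\rceil$.

1. It has an efficient sound filter with $(b+1)\lambda$ bits and no setup.
2. If no polynomial-time adversary making polynomially many queries wins against a filter with probability above $\varepsilon+\mathrm{negl}(\lambda)$, then that filter uses at least $nb-O(\lambda)=(1-o(1))\,n\log(1/\varepsilon)$ bits.

*Proof.* For part 1, use Match$(b,0)$ with $f(i,y)$ equal to the first $b$ bits of $sy$, where $s\in\mathrm{GF}(2^\lambda)$ is uniform and stored in $M$. Each mutation matches with probability $2^{-b}$.

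For part 2, apply Theorem 2 with $a=t=g^22^{gb}$, which is polynomial in $\lambda$. The negligible term multiplies $\varepsilon^k$ by $1+o(1)$, and the slack in $2e<6$ absorbs it. ∎

Since $\gamma$ is arbitrary, no general bound of the form $O((m+\lambda)\log\lambda)$ holds for security against polynomial-time adversaries. By Theorem 1, any factor $\omega(\log\lambda)$ suffices.

### 5.2 Partially Adaptive Adversary

Without decoys, one observed false positive in Match reveals a matching mutation. With decoys, almost all observed false positives are noise, and the adversary must spend chosen queries to find the others.

**Theorem 3.** Let $\Lambda\ge1$ be an integer and $r=\lceil\log(a+1)\rceil+(\Lambda+1)(b+1)+1$. Then Match$(r,\varepsilon/2)$ is $(a,t)$-secure in each of the following cases:

1. $\Lambda=1$ and $U\ge2Nt^2/\varepsilon$.
2. The source is flat and $\binom t{\Lambda+1}(NU)^{-\Lambda}\le\varepsilon/4$.

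*Proof.* Put $q=\varepsilon/2$. Call a non-key a *hit* if every pair it mentions matches. A winning guess is either a hit or an unqueried element of $Q$. Whether an unqueried element lies in $Q$ is independent of the adversary's view, so the second event has probability at most $\varepsilon/2$.

It remains to show that, with probability at least $1-\varepsilon/2$, neither a chosen query nor the guess is a hit. For this purpose we may give the adversary $t$ random queries and their answers at the start.

Call these queries *spread* if no pair is mentioned by more than $\Lambda$ of them. In case 1, two random queries mention a common pair with probability at most $N/U$. In case 2, each query mentions one of $NU$ pairs uniformly. In both cases a union bound shows that the queries are spread except with probability $\varepsilon/4$.

Condition on $z$, $M$, the adversary's coins, and spread queries together with their answers. We claim that every mutation now matches with probability at most $2^{-r}q^{-\Lambda}$.

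In both cases, the queries that mention the mutation share no pair with the other random queries. So only their answers affect the probability.

- If all of them were accepted, we have conditioned on an event of probability at least $q^\Lambda$, and the claim follows.
- If one was rejected in case 1, the probability is at most $2^{-r}$, because a match can only make that rejection less likely.
- If one was rejected in case 2, the probability is $0$.

Now consider a reference run for the chosen queries. In it, keys are accepted, repeats of the random queries get their known answers, and any other element is accepted exactly when it lies in $Q$. Under our conditioning, this run is independent of which mutations match.

Its queries and guess include at most $a+1$ non-keys, and each mentions a mutation. The probability that any of them is a hit is at most $(a+1)2^{-r}q^{-\Lambda}\le\varepsilon/4$. If none is, the real run equals the reference run. ∎

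On smaller domains, observation alone forces the filter to be as large as an exact representation.

**Theorem 4.** Consider a flat source, and put $V=NU$ and $H=1+\ln V$. If $t\ge9VH$ and $g\ge68H$, then every $(0,t)$-secure filter, steady or not, has $m>N\log U-3$.

*Proof.* Suppose $m\le N\log U-3$, and let $t'=\lceil8VH\rceil\le9VH$. Call a mutation *alive* if no element of its group has been rejected so far.

The adversary submits $S_z$ for a uniform $z$. It observes $s$ random queries, where $s$ is uniform in $\{0,\dots,t'-1\}$. It then guesses a uniform element of the group of a uniform alive mutation, and gives up if there is none.

By Lemma 1, some mutation is forced with probability at least $7/8$. Condition on such a triple $(z,R,M)$. In a run of $t'$ random queries, let $v_s\ge1$ be the number of alive mutations after $s$ queries, and put $\Phi_s=\sum_{i=1}^{v_s}1/i$. Let $\rho_s$ be the probability that a guess made after $s$ queries is rejected.

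Given the history, query $s+1$ falls in an alive group with probability $v_s/V$. If it does, it is distributed exactly as the guess, and its rejection lowers $\Phi$ by $1/v_s$. Thus
$$\mathbb E[\Phi_s-\Phi_{s+1}]=\rho_s/V,\qquad\text{and so}\qquad\sum_{s<t'}\rho_s\le V\Phi_0\le VH.$$
The guess is therefore rejected with conditional probability at most $VH/t'\le1/8$. Overall, it is an accepted non-key with probability at least $49/64$.

It remains to check that the guess is new. Let $X$ be the largest number of the $t'$ queries that fall in one group. By Jensen's inequality and the binomial moment generating function,
$$\mathbb E[X]\le\ln\mathbb E[e^X]\le\ln V+(e-1)\,t'/V\le17H.$$
So the guess was already queried with probability at most $17H/g\le1/4$. The adversary wins with probability at least $33/64>\varepsilon$, a contradiction. ∎

**Corollary 2.** Fix $\varepsilon$, let $t\to\infty$, and consider flat sources with $g\ge68(1+\ln t)$.

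1. If $NU=\omega(t/\log t)$, then $\log(a+1)+o(\log t)$ bits per identifier suffice for $(a,t)$-security.
2. If $NU\le t/(9(1+\ln t))$, then more than $N\log U-3$ bits are necessary, even for $a=0$.

*Proof.* Part 2 follows from Theorem 4. For part 1, fix any $\delta>0$ and take $\Lambda=\lceil\delta\log t\rceil$. Then $et/(NU\Lambda)\to0$, so
$$\binom t{\Lambda+1}(NU)^{-\Lambda}\le t\Big(\frac{et}{NU\Lambda}\Big)^{\Lambda}\to0.$$
Theorem 3 applies for all large $t$, and $\delta$ was arbitrary. ∎

### 5.3 Bet-or-Pass Adversary

A bet-or-pass adversary can profit from rare events. Repetition makes these events rarer still. With decoys and about $t$ copies, no transcript is profitable at all.

**Theorem 5.** The following hold for every family with a sound filter.

1. For $\eta>0$, Repeat$(k,0)$ is $(t,\eta)$-BP-secure with $k=1+\lceil\log((t+1)/\eta)/b\rceil$.
2. Repeat$(k,q)$ is $(t,0)$-BP-secure with $k=t+1+\lceil\log(4t+4)/b\rceil$ and $q=\varepsilon t/(t+1)$.

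*Proof.* In part 1, Theorem 1 bounds the expected profit by $(t+1)\varepsilon^{k-1}\le\eta$.

For part 2, fix $S$, the adversary's coins and the padded representation. We may assume that the queries and any guess are distinct non-keys. Let $C$ be the set of non-keys accepted by all copies. Each non-key lies in $C$ with probability at most $p=\varepsilon^{t+1}/(4t+4)$.

Consider a transcript $h$ that has $j$ rejections and ends with a bet on $x^*$. It occurs whenever its queries avoid $C$ and $Q$ supplies its answers. It can occur only if its rejected queries avoid $Q$. Hence
$$\Pr[h]\ge(1-tp)\,q^t(1-q)^j,\qquad\Pr[h\text{ and }x^*\in C]\le p\,(1-q)^j.$$
Since $tp\le1/4$ and $q^t\ge\varepsilon^t/e$, we get
$$\Pr[x^*\in C\mid h]\le\frac{4e\,p}{3\,\varepsilon^t}\le\frac{\varepsilon}{t+1}.$$
Also $\Pr[x^*\in Q\mid h]=q$. So every bet wins with conditional probability at most $\varepsilon$, and has expected profit at most $0$. ∎

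The tournament is not suited to small profits, because runs without a forced mutation can lose more than the other runs gain. We instead weight the bets so that gains and losses telescope. Below, $\log(1/0)=\infty$.

**Theorem 6.** Put $c=\min\{gb,\ (t+1)b,\ b+\log((t+1)/\eta)\}$ and $k=\lceil c/b\rceil$. Suppose $k\eta\le1/8$, and consider a tuple source with $U\ge(t+3)2^c$. Every $(t,\eta)$-BP-secure filter, steady or not, has
$$m\ \ge\ N(c-\log k-6)-\log(2t+2).$$

*Proof.* We have $1\le k\le\min\{g,t+1\}$. Let $T=\lfloor(t+1)/k\rfloor$, so that $(t+1)/(2k)\le T\le L$.

*The scan.* Submit $S_z$ for a uniform $z$, and draw mutations uniformly without replacement. For each one, query its group in order until an element is rejected or $k$ elements are accepted. A query has *level* $j$ if $j$ acceptances in its group precede it. Its *weight* is then $w_j=\varepsilon^{k-1-j}/4$.

Start a new group exactly when fewer than $T$ groups have been scanned and the total weight so far is at most $1/2$. One group has weight at most $1/2$, so the final total weight $W$ is at most $1$. The scan queries at most $kT\le t+1$ distinct non-keys.

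Let $\nu_j$ be the number of scanned groups whose first $j$ elements were accepted. Then $1\le\nu_0\le T$, and we write $\sigma=\mathbb E[\nu_0]$. For $j<k$ there are $\nu_j$ queries of level $j$, of which $\nu_{j+1}$ are accepted.

*The bets.* For $0\le h\le k$, define an adversary $\mathcal A_h$ that draws $\theta\in[0,1)$ uniformly and runs the scan. It keeps a running sum of the weights of queries with level below $h$. When the next query would take this sum above $\theta$, it bets on that element instead of querying it. If this never happens, it passes.

Given the complete scan, each query of level $j<h$ is the bet with probability $w_j$. A bet with answer $y\in\{0,1\}$ earns $(y-\varepsilon)/(\varepsilon(1-\varepsilon))$. Security therefore gives
$$\mathbb E\Big[\sum_{j<h}w_j(\nu_{j+1}-\varepsilon\nu_j)\Big]\le\eta\varepsilon.$$
The sum telescopes to $(\varepsilon^{k-h}\nu_h-\varepsilon^k\nu_0)/4$. Hence
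$$\varepsilon^{k-h}\,\mathbb E[\nu_h]\le\varepsilon^k\sigma+4\eta\varepsilon\qquad(0\le h\le k).\tag{1}$$

*The scan is long.* If $\nu_0<T$ then $W>1/2$. Since $W=\sum_{j<k}w_j\nu_j$, Markov's inequality and (1) give
$$\Pr[\nu_0<T]\le2\,\mathbb E[W]\le\tfrac k2\varepsilon^{k-1}\sigma+2k\eta\le\tfrac k2\varepsilon^{k-1}\sigma+\tfrac14.$$
According to whether this probability is below $1/2$ or not,
$$\sigma\ge T/2\qquad\text{or}\qquad\sigma\ge1/(2k\varepsilon^{k-1}).\tag{2}$$

*The scan meets forced mutations.* Put $\ell=\log(2T)$ and $p=2^{-(m+\ell)/N}-1/U-T/L$. We claim that $p\le4\varepsilon^k+16\eta\varepsilon/T$, and we may assume $p>0$.

Let $G$ be the event in part 1 of Lemma 1, which is determined before the scan starts. On $G$, each newly drawn mutation is forced with probability at least $p$, given everything before it. Every forced mutation that is scanned counts toward $\nu_k$. Therefore
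$$\mathbb E[\nu_k]\ge p\,\mathbb E[\nu_0\mathbf 1_G]\ge p\,(\sigma-T2^{-\ell})\ge p\sigma/2.$$
By (1) with $h=k$, we obtain $p\le2\varepsilon^k+8\eta\varepsilon/\sigma$. By (2), the last term is at most $16\eta\varepsilon/T$ or at most $16k\eta\varepsilon^k\le2\varepsilon^k$. This proves the claim.

Finally, each of $\varepsilon^k$, $\eta\varepsilon/(t+1)$ and $1/U+T/L$ is at most $2^{-c}$. So $2^{-(m+\ell)/N}\le(5+32k)\,2^{-c}\le64k\,2^{-c}$, and the theorem follows. ∎

### 5.4 Matching the Bounds

**Theorem 7.** Fix $\varepsilon$, and consider a tuple source with $N\ge\log(2t+2)$. In each case below, the least memory of a secure filter is $N\big(c\pm O(\log(c+2))\big)$, whether or not unsteady filters are allowed. The hidden constant depends only on $\varepsilon$.

1. For $(a,t)$-security, $c=\min\{gb,\log(a+1)\}$, provided $U\ge2Nt^2/\varepsilon$.
2. For $(t,\eta)$-BP-security, $c=\min\{gb,(t+1)b,b+\log((t+1)/\eta)\}$, provided $\eta\le1/(8t+8)$ and $U\ge(t+3)2^c$.

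*Proof.* The lower bounds are Theorems 2 and 6, where $k\le c+1$. For $a=0$ the lower bound is trivial.

For the upper bounds, use PerKey when $c=gb$. Otherwise, in part 1, case 1 of Theorem 3 uses at most $c+2b+4$ bits per identifier. In part 2, apply Theorem 5 to Match$(b,0)$. This uses at most $c+b+\log(4c)$ bits per identifier. ∎

Define the *price* of a security notion as the least $\kappa$ such that, for all $m$, every family with a sound $m$-bit filter has a secure filter with at most $\kappa m$ bits.

**Theorem 8.** Fix $\varepsilon$ and let $t\to\infty$.

1. For every $0\le a\le t$, the price of $(a,t)$-security is $(1+o(1))(\log t)/b$.
2. For every $0\le\eta\le1/(8t+8)$, the price of $(t,\eta)$-BP-security is $(1+o(1))\min\{t,\ \log(t/\eta)/b\}$.

*Proof.* The upper bounds are Theorems 1 and 5, since $(t,t)$-security implies $(a,t)$-security. For the lower bounds, recall that every tuple source has a sound filter with $Nb$ bits.

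In part 1, take a flat source with any $N=t^{o(1)}$, with $U=\lfloor t/(9N(1+\ln t))\rfloor$ and with $g=\lceil68(1+\ln t)\rceil$. Theorem 4 requires $(1-o(1))N\log t$ bits already for $a=0$.

In part 2, take $N=g=t+1$ and a large enough $U$, and apply Theorem 7. ∎

## 6 Numerical Analysis

The explicit bounds separate the notions at moderate parameters. Take $\varepsilon=2^{-7}$, $N=2^{20}$, $g=32$, $U=2^{256}$ and $t=2^{40}-1$. The table gives bits per identifier, computed from the results above.

| Requirement | Lower bound | Upper bound | Source |
|---|---|---|---|
| Non-adaptive soundness | – | 7 | Construction 2 |
| Observation only, $a=0$ | – | 17 | Theorem 3 |
| Partial adaptivity, $a=2^{10}-1$ | – | 27 | Theorem 3 |
| Full adaptivity | 31 | 49 | Theorems 2 and 1 |
| Bet-or-pass, $\eta=2^{-128}$ | 164 | 175 | Theorems 6 and 5 |

Fingerprinting every key takes 224 bits per identifier. Under this partially adaptive workload, that figure can be reduced more than eightfold. Under bet-or-pass security, no filter can reduce it by more than 27%.
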